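\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\HH}{\mathbb H}
\DeclareMathOperator{\End}{End}\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Herm}{Herm}\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\coker}{coker}

\title{The Real $*$-Algebras over Which Hermitian Matrices Are Unitarily Tridiagonalisable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gutin has shown that many classical matrix decompositions are instances of one problem: unitary similarity of Hermitian matrices over a finite-dimensional real $*$-algebra $A$. His encoding theorem concerns matrices of degree one and algebras with homogeneous relations. We treat all Hermitian matrices over all such algebras.

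Every Hermitian matrix over $A$ is unitarily similar to one that is tridiagonal, for some ordering of its positions, if and only if $A$ is serial and the corner of $A$ at the indefinite factors of $A/\rad A$ is semisimple. The classes of $n\times n$ matrices then depend on $O(n)$ real parameters. For every other $A$ they depend on at least $cn^2$ parameters for large $n$, where $c>0$ depends on $A$. The algebras of the first kind are the products of quotients of algebras in twenty explicit families, and we give normal forms over each family.
\end{abstract}

\section{Introduction}

Over $\RR$, $\CC$ and $\HH$, a unitary similarity brings every Hermitian matrix to tridiagonal form. Gutin~\cite{G26} studies unitary similarity over an arbitrary \emph{$*$-algebra}, that is, a finite-dimensional real associative algebra with an involution. His main theorem on decompositions, Theorem~A, has three parts. The first presents every $*$-algebra as a matrix algebra over a quotient of the path $*$-algebra of a doubly-signed quiver. The second identifies unitary similarity with a classical matrix problem, provided that the relations are homogeneous and the matrices have degree one. The third lists eleven quivers for which that problem has a normal form. General relations, matrices with a part of degree zero, and quivers beyond the list are left largely open~\cite[Section~9.3]{G26}.

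This paper drops the restrictions on the relations and on the matrices, and finds all the $*$-algebras over which a tridiagonal normal form exists. The answer depends on the relations and on the signatures, and it includes algebras with non-compact vertex groups and non-zero radical.

\subsection{The Outcome: A Dichotomy}

A \emph{position} of a $*$-algebra $E$ is a non-zero Hermitian idempotent that is not the sum of two non-zero orthogonal Hermitian idempotents. A \emph{frame} is a list $f_1,\dots,f_r$ of orthogonal positions with sum $1$. A Hermitian $H\in E$ is \emph{tridiagonalisable} if some frame satisfies $f_iHf_j=0$ whenever $|i-j|>1$. Frames are unitarily conjugate up to order (Lemma~\ref{lem:frames}). So this says that $H$ is unitarily similar to a matrix that is tridiagonal for some ordering of the positions by which matrices are indexed in~\cite{G26}.

The \emph{number of parameters} $p(E)$ is the least dimension of a semialgebraic set that meets every unitary similarity class of Hermitian elements of $E$. We put $p_A(n)=p(M_n(A))$.

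Let $N=\rad A$. The algebra $A$ is \emph{serial}, or a Nakayama algebra, if $fN/fN^2$ and $Nf/N^2f$ are simple or zero for every primitive idempotent $f$. A $*$-simple factor of $A/N$ is \emph{definite} if it is a matrix algebra over $\RR$, $\CC$ or $\HH$ with the conjugate transpose, and \emph{indefinite} otherwise. Lift the sum of the units of the indefinite factors to a Hermitian idempotent $e$. We call $eAe$ the \emph{indefinite corner}; it does not depend on the lift, up to unitary conjugacy.

\begin{theorem}[Dichotomy]\label{thm:main}
For a finite-dimensional real $*$-algebra $A$, the following are equivalent.
\begin{enumerate}
\item For every $n$, every Hermitian matrix in $M_n(A)$ is tridiagonalisable.
\item $p_A(n)=O(n)$.
\item $\liminf_{n\to\infty}p_A(n)/n^2=0$.
\item $A$ is serial, and its indefinite corner is semisimple.
\item $A$ is a product of quotients, by $*$-ideals, of the algebras $\Gamma(V)$ and $\Delta(U,V)$ of Definition~\ref{def:families}, each taken over one of the ten classes of Table~\ref{tab:classes}.
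\end{enumerate}
If these conditions fail, there is $c>0$ such that, for all large $n$, we have $p_A(n)\geq cn^2$, and some Hermitian matrix in $M_n(A)$ is not unitarily similar to any matrix with fewer than $cn^2/\dim A$ non-zero entries.
\end{theorem}

The algebras $\Gamma(V)$ are matrix algebras over twisted power series rings, and their normal forms have blocks with at most two positions (Theorem~\ref{thm:gamma}). The algebras $\Delta(U,V)$ couple a space $U$ with a possibly indefinite form to an inner product space $V$. Their normal forms contain Jordan chains of any length, with at most two positions of $V$ attached at the ends (Theorem~\ref{thm:delta}).

\subsection{Two Examples}

\paragraph{The relations matter.} Take two real vertices $u,v$ and arrows $a:u\to v$ and $a^*:v\to u$. Put a positive form at $u$ and a form of signature $(1,1)$ at $v$. In degree one this encodes the hyperbolic singular value decomposition, whichever homogeneous relations are imposed. Now impose the single relation $aa^*=0$, which kills the cycle at $v$. The algebra satisfies (4), so all its Hermitian matrices are tridiagonalisable. If we impose $a^*a=0$ instead, then $aa^*$ survives in the indefinite corner, and the number of parameters is quadratic.

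\paragraph{Degree one does not decide.} The three-dimensional algebra that encodes Sylvester's law of inertia has semisimple part $\RR\times\RR$, with the exchange involution, and a non-zero radical. It is serial, but it is its own indefinite corner, so the number of parameters is quadratic. The table in~\cite[Section~2.3]{G23} lists the full Hermitian problem over this algebra as tame, reading it as a quadratic form together with a self-adjoint operator. The classical canonical form for such pairs requires the form to be non-degenerate, and Theorem~\ref{thm:main} shows that the full problem behaves differently.

\subsection{Related Work and the State of the Art}

\paragraph{Spectral theorems with infinitesimals.} The closest work is~\cite{G26}. It proves Theorem~\ref{thm:gamma} for $\RR[[\pi]]$ with $\pi^*=\pi$, sketches it for $\pi^*=-\pi$, and proves a parity-equivariant form of Rellich's theorem~\cite[Theorems~4.12 and~4.15, Corollary~4.17]{G26}. Our proof of Theorem~\ref{thm:gamma} uses its idea of letting a change of sign of the variable permute the eigenspaces. Several cases modulo $\pi^2$ are in~\cite{G22,G24,QL}. The classification of these problems by complexity was proposed in~\cite[Section~5]{G23}. Serial quivers appear in~\cite[Theorem~B]{G26}, as a sufficient condition for Householder reduction to preserve degree one when all its steps are defined.

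\paragraph{Unitary and indefinite matrix problems.} Sergeichuk~\cite{S98} showed that a connected quiver has a tame unitary representation problem only if it is a single vertex or a single arrow. This is the prototype of our result for definite algebras in degree one. For semisimple algebras, canonical forms are classical~\cite{GLR}, and tridiagonal ones over algebraically closed fields are in~\cite{DZ,FHS}. The degree-one problems of $\Delta(U,V)$ include the indefinite singular value decompositions; see~\cite{MMX}. The ten classes are those of the tenfold way~\cite{AZ}.

\paragraph{Similarity over rings with a radical.} Similarity over local rings of length two is known to be hard, and Prasad, Singla and Spallone~\cite{PSS} describe it through extensions of modules over a polynomial ring. Lemma~\ref{lem:count} combines a Hermitian form of that reduction with the dimension count behind the Tits form. To our knowledge, no earlier work classifies the $*$-algebras of Theorem~\ref{thm:main}.

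\subsection{Contributions and Outline}

Section~\ref{sec:background} collects background, and Section~\ref{sec:families} constructs the twenty families. Section~\ref{sec:normal} gives their normal forms. Section~\ref{sec:growth} proves the quadratic lower bound when (4) fails. Section~\ref{sec:proof} shows that (4) implies (5) and completes the proof.

\section{$*$-Algebras, Positions and Parameters}\label{sec:background}

\subsection{Notation and Conventions}

Algebras are finite-dimensional over $\RR$, except for those built from power series. Modules are right modules, and forms are linear in the second argument. The letter $D$ stands for $\RR$, $\CC$ or $\HH$, with conjugation $l\mapsto\bar l$. A \emph{corner} of $E$ is $fEf$ for a Hermitian idempotent $f$. A \emph{complete family} is a set of orthogonal Hermitian idempotents with sum $1$. If its members commute with $H$, then $H$ is the \emph{direct sum} of its blocks in their corners. A direct sum of tridiagonalisable blocks is tridiagonalisable.

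We write $E=S\oplus N$, where $N$ is the radical and $S$ is a $*$-stable semisimple subalgebra~\cite{Taft}. By~\cite[Lemma~5.12]{G26}, each $*$-simple factor of $S$ is $M_m(K)$ with the involution $x\mapsto\eta x^*\eta$. Here $\eta$ is a diagonal matrix of signs, and $K$ is one of ten $*$-algebras:
\begin{itemize}
\item $\RR$, $\CC$ or $\HH$ with conjugation;
\item $\CC$ with the identity, $\HH$ with an involution of orthogonal type, $M_2(\RR)$ or $M_2(\CC)$ with the symplectic involution, or $D\times D^{\mathrm{op}}$ with the exchange involution.
\end{itemize}
The only Hermitian idempotents of $K$ are $0$ and $1$. A non-degenerate Hermitian $K$-module has an orthogonal basis with squares $\pm1$. For the first three $K$, the number of each sign is an invariant. For the other seven, $-1=u^*u$ for some $u\in K$, and all the signs can be taken positive.

\subsection{Frames}

\begin{lemma}\label{lem:frames}
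Let $E=S\oplus N$ be a $*$-algebra.
\begin{enumerate}
\item Two complete families that agree modulo $N$ are unitarily conjugate. In particular, every complete family is unitarily conjugate to one in $S$.
\item Any two frames are unitarily conjugate, up to order.
\item The image of a position in a quotient of $E$ by a $*$-ideal is zero or a position.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) For families $(f_i)$ and $(f_i')$, put $z=\sum_if_i'f_i$. Then $z\in1+N$ and $zf_i=f_i'z$, so $z^*z$ commutes with each $f_i$. Hence $u=z(z^*z)^{-1/2}$, defined by the binomial series, is unitary and satisfies $uf_iu^*=f_i'$. For the last statement, let $f_i'$ be the component of $f_i$ in $S$.

(2), (3) Since $N$ contains no non-zero idempotent, (1) shows that a Hermitian idempotent is a position exactly when its component in $S$ is a position of $S$. The semisimple quotient of a quotient of $E$ is a product of $*$-simple factors of $S$, which gives (3). A frame of $M_m(K)$ consists of the projections onto the members of an orthogonal basis. Two such bases have the same signs up to order, which gives (2).
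\end{proof}

\subsection{The Number of Parameters}

We use semialgebraic choice and the formula for the dimension of fibres~\cite[Chapters~4 and~6]{vdD}.

\begin{lemma}\label{lem:parameters}
\leavevmode
\begin{enumerate}
\item If a semialgebraic set $F\subseteq\Herm(E)$ meets each class in dimension at most $g$, then $p(E)\geq\dim F-g$.
\item If $E'$ is a corner of $E$, or a quotient by a $*$-ideal, then $p(E')\leq p(E)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\Sigma$ be a semialgebraic set that meets every class. There is a semialgebraic map $F\to\Sigma$ that sends each element to a unitarily similar one, and its fibres have dimension at most $g$.

(2) Hermitian elements lift from a quotient, so the image of $\Sigma$ meets every class there. For a corner $fEf$ with $f\neq0,1$, choose a semialgebraic set $F$ with exactly one element in each class. Map $H\in F$ to $H+(1+\rho(H))(1-f)$, where $\rho$ is the spectral radius. A unitary similarity between two images commutes with $1-f$, which is the spectral projection for the eigenvalue of largest modulus. So the images are pairwise non-similar, and (1) applies with $g=0$.
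\end{proof}

\section{A Catalogue of Twenty Families}\label{sec:families}

A \emph{class} is a triple $(L,\sigma,\epsilon)$ from Table~\ref{tab:classes}. The algebra $L$ is $D$ or $D\times D$, with componentwise conjugation, $\sigma$ is an automorphism with $\sigma^2=1$, and $\epsilon$ is a sign. Put $\theta(l)=\sigma(\bar l)$. An \emph{$\epsilon$-Hermitian form} on an $L$-module is a biadditive map $\psi$ to $L$ with
\[ \psi(ul,u'l')=\theta(l)\psi(u,u')l',\qquad \psi(u',u)=\epsilon\,\theta(\psi(u,u')). \]
A \emph{line} for $\psi$ is a minimal non-zero submodule on which $\psi$ is non-degenerate. Lines have length two in classes 2, 5 and 8--10, and length one otherwise. A \emph{Euclidean module} is an inner product space over $D$ or, if $L=D\times D$, a pair of such spaces of any dimensions. Its inner product $\langle\cdot,\cdot\rangle$ takes values in $L$, and its simple submodules are called \emph{points}.

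\begin{table}[ht]
\centering
\caption{The ten classes. Here $J=\bigl(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\bigr)$.}
\label{tab:classes}
\small
\begin{tabular}{@{}llllll@{}}
\toprule
Class & $L$ & $\sigma$ & $\epsilon$ & Matrices of $\epsilon$-Hermitian forms & $G$\\
\midrule
1 & $\RR$ & identity & $+$ & real symmetric & $(1)$\\
2 & $\RR$ & identity & $-$ & real skew-symmetric & $J$\\
3 & $\CC$ & identity & $+$ & complex Hermitian & $(1)$\\
4 & $\CC$ & conjugation & $+$ & complex symmetric & $(1)$\\
5 & $\CC$ & conjugation & $-$ & complex skew-symmetric & $J$\\
6 & $\HH$ & identity & $+$ & quaternionic Hermitian & $(1)$\\
7 & $\HH$ & identity & $-$ & quaternionic skew-Hermitian & $(i)$\\
8--10 & $D\times D$ & exchange & $+$ & rectangular, over $D=\RR,\CC,\HH$ & $(1)$\\
\bottomrule
\end{tabular}
\end{table}

The next lemma restates the spectral theorems, the Takagi and Youla forms and the singular value decompositions~\cite{HJ,Zhang}.

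\begin{lemma}\label{lem:classical}
Let $\psi$ be an $\epsilon$-Hermitian form on a Euclidean module $V$. Then $V$ is a direct sum, orthogonal for both forms, of points on which $\psi$ vanishes and of lines for $\psi$. On each line, $\psi$ has the matrix $rG$ in an orthonormal $L$-basis, with $r$ real and non-zero and $G$ as in Table~\ref{tab:classes}.
\end{lemma}

Let $\Gamma$ be the ring of power series in $\pi$ over $L$, with $\pi l=\sigma(l)\pi$, $l^*=\bar l$ and $\pi^*=\epsilon\pi$. Let $V$ be a Euclidean module, and let $U$ be a module with a non-degenerate $\epsilon$-Hermitian form $\varphi$. Either may be zero. The $\Gamma$-module $P=(U\oplus V)\otimes_L\Gamma$ carries the Hermitian form determined by
\[ \Omega(u+v,u'+v')=\pi\varphi(u,u')+\langle v,v'\rangle . \]
Let $\mathcal O(U,V)$ consist of the endomorphisms of $P$ whose block from $U\otimes\Gamma$ to $V\otimes\Gamma$ is divisible by $\pi$. It is closed under taking adjoints for $\Omega$. Indeed, if $\Omega$ has the matrix $\diag(\pi\Phi,I)$, then
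\[ \text{the adjoint of}\quad\begin{pmatrix}X&W\\\pi W'&Y\end{pmatrix}\quad\text{is}\quad\begin{pmatrix}(\pi\Phi)^{-1}X^*\pi\Phi&(\pi\Phi)^{-1}(\pi W')^*\\W^*\pi\Phi&Y^*\end{pmatrix}. \]
The elements $g$ with $\Omega(P,gP)\subseteq\pi^2\Gamma$ therefore form a $*$-ideal.

\begin{definition}\label{def:families}
We put $\Gamma(V)=\mathcal O(0,V)=\End_\Gamma(V\otimes_L\Gamma)$, and we let $\Delta(U,V)$ be the quotient of $\mathcal O(U,V)$ by this ideal.
\end{definition}

Thus an element of $\Delta(U,V)$ is a matrix
\begin{equation}\label{eq:delta}
\begin{pmatrix}X&W\\\pi W'&Y+\pi Z\end{pmatrix}
\end{equation}
with blocks $X,W,W',Y,Z$ over $L$, whose first row is read modulo $\pi$ and whose second row is read modulo $\pi^2$. The semisimple part is $\End_L(U)\times\End_L(V)$. Its positions are the orthogonal projections onto the lines of $U$ and the points of $V$. By the classification of involutions on simple algebras~\cite[Chapter~I]{KMRT}, every $*$-simple algebra is $\End_L(U)=\Delta(U,0)$ for some class and some $U$. Finally,
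\begin{equation}\label{eq:matrices}
M_n(\Gamma(V))=\Gamma(V^n),\qquad M_n(\Delta(U,V))=\Delta(U^n,V^n).
\end{equation}

\section{Normal Forms}\label{sec:normal}

\subsection{Twisted Power Series}

\begin{theorem}[Normal form over $\Gamma(V)$]\label{thm:gamma}
Every Hermitian element of $\Gamma(V)$ is unitarily similar to a direct sum of blocks $\alpha$, on one point, and $\alpha+\beta\pi G$, on one or two points, with $\alpha,\beta\in\RR[[\pi^2]]$.
\end{theorem}
\begin{proof}
Let $\tilde L=L\oplus\omega L$, with $\omega l=\sigma(l)\omega$, $\omega^2=\epsilon$ and $\omega^*=\epsilon\omega$. Give it the real inner product in which $L$ and $\omega L$ are orthogonal copies of $L$. Left multiplication by $x^*$ is then the transpose of left multiplication by $x$. So $\tilde E=\End_{\tilde L}(V\otimes_L\tilde L)$ is a unital $*$-subalgebra of some $M_d(\RR)$, with the transpose.

Let $s$ be a central Hermitian variable. Let $\tau$ be the $*$-automorphism of $\tilde E[[s]]$ induced by $\omega\mapsto-\omega$ and $s\mapsto-s$. The substitution $\pi=\omega s$ identifies $\Gamma(V)$ with the fixed ring of $\tau$.

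A symmetric matrix over $\RR[[s]]$ is orthogonally diagonalisable over $\RR[[s]]$~\cite[Theorem~4.12]{G26}. Hence a Hermitian $H\in\Gamma(V)$ is $\sum_\lambda\lambda P_\lambda$, with distinct $\lambda\in\RR[[s]]$ and a complete family $(P_\lambda)$ in $M_d(\RR[[s]])$. Each $P_\lambda$ is a polynomial in $H$ over $\RR((s))$, so it lies in $\tilde E[[s]]$. By uniqueness of this decomposition, $\tau P_\lambda=P_{\tau\lambda}$.

Let $P^0_\lambda$ be the constant term of $P_\lambda$. The element $z=\sum_\lambda P_\lambda P^0_\lambda$ is fixed by $\tau$ and has constant term $1$. As in Lemma~\ref{lem:frames}, $u=z(z^*z)^{-1/2}$ is a unitary of $\Gamma(V)$ with $u^*Hu=\sum_\lambda\lambda P^0_\lambda$.

If $\tau\lambda=\lambda$, then $P^0_\lambda\in\End_L(V)$, and its image gives blocks of the first kind. Otherwise $\lambda=\alpha+s\beta$ with $\alpha,\beta\in\RR[[s^2]]=\RR[[\pi^2]]$, and $P^0_\lambda+P^0_{\tau\lambda}\in\End_L(V)$. On its image, $u^*Hu$ is $\alpha+\beta H_1$, where $H_1=s(P^0_\lambda-P^0_{\tau\lambda})$ is a Hermitian element of $\Gamma(V)$ of degree one. Thus $\Omega(v,H_1v')=\pi\psi(v,v')$ for an $\epsilon$-Hermitian form $\psi$, and Lemma~\ref{lem:classical} completes the proof.
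\end{proof}

\subsection{The Lanczos Process without Breakdown}

\begin{lemma}\label{lem:lanczos}
Let $F$ be $\RR$ or $\CC$, and let $\Lambda=F[t]/(q)$ have dimension $d\geq1$. Let $\ell$ be an $F$-linear functional on $\Lambda$ for which the form $\ell(ab)$ is non-degenerate. Then $\Lambda$ has an orthogonal basis $b_1,\dots,b_d$ in which multiplication by $t$ is tridiagonal and $b_1$ and $b_d$ are units.
\end{lemma}
\begin{proof}
For $1\leq k\leq d$, the Hankel determinant $\det(\mu(t^{a+b}))_{0\leq a,b<k}$ is a polynomial in the functional $\mu$. It is not zero: it equals $\pm1$ if $\mu(t^{k-1})=1$ and $\mu$ vanishes on the lower powers of $t$.

The map $g\mapsto\ell(g^2\,\cdot)$ from $\Lambda$ to its dual has a bijective differential at $g=1$. So for some unit $g$, none of these determinants vanishes at $\ell(g^2\,\cdot)$. The Gram--Schmidt process then applies to $g,tg,\dots,t^{d-1}g$. In the resulting basis $t$ is a Hessenberg matrix with non-zero subdiagonal entries. Since $t$ is self-adjoint, it is tridiagonal, with non-zero superdiagonal entries too. Hence each of $b_1$ and $b_d$ generates $\Lambda$.
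\end{proof}

We write $\Lambda_j$ for $\RR[t]/(t^j)$, with $\ell$ the coefficient of $t^{j-1}$.

\begin{lemma}\label{lem:nonreal}
A Hermitian element $X$ of a $*$-simple algebra that has no real eigenvalue is tridiagonalisable.
\end{lemma}
\begin{proof}
Regard $X$ as a self-adjoint operator on a non-degenerate Hermitian $K$-module $(U,h)$. By induction, it suffices to find a non-zero invariant submodule with an orthogonal basis, of vectors with invertible squares, in which $X$ is tridiagonal. The real primary decomposition of $X$ is orthogonal, so we may assume that $\RR[X]$ is local. It then contains a self-adjoint $I$ with $I^2=-1$, and $X-a-bI$ is nilpotent for some real $a,b$.

If $\Herm(K)=\RR$, put $F=\RR$, $K_0=K$ and $U_0=U$. The other five $K$ are $\CC$ with the identity, $M_2(\CC)$, $\CC\times\CC^{\mathrm{op}}$, $\HH$ of orthogonal type and $\HH\times\HH^{\mathrm{op}}$. Each contains a Hermitian $i$ with $i^2=-1$, whose centraliser $K_0$ is semisimple with $\Herm(K_0)=F:=\RR+\RR i$. In the first three $i$ is central, and in the last two it anticommutes with a unit $k$.

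In these five cases, $U=U_+\oplus U_-$ with $U_\pm=\{u:Iu=\pm ui\}$. Changing the sign of $i$ if necessary, we may assume that $U_0:=U_+$ is non-zero. On $U_0$ the form $h$ takes values in $K_0$. It is non-degenerate there, because $U_+\perp U_-$ if $i$ is central, and $U_-=U_+k$ otherwise.

In all cases, the minimal polynomial of $X$ on $U_0$ over $F$ is $q^j$ with $q$ irreducible. The Hermitian form $g(u,u')=h(u,q(X)^{j-1}u')$ on $U_0$ is non-zero. Some $x$ has $g(x,x)\neq0$: otherwise every $g(u,u')k_0$ with $k_0\in K_0$ would be skew, hence of trace zero, whereas the trace form of $K_0$ is non-degenerate.

The functional $\ell(y)=h(x,y(X)x)$ on $\Lambda=F[t]/(q^j)$ takes values in $F$ and does not vanish on the minimal ideal. So $\ell(yy')=h(y(X)x,y'(X)x)$ is non-degenerate. With the basis of Lemma~\ref{lem:lanczos}, the vectors $b_1(X)x,\dots,b_d(X)x$ span the required $K$-submodule.
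\end{proof}

\subsection{Jordan Chains with Attached Points}

A \emph{chain of length $j$} is a module $\Lambda_j\otimes_\RR C$, where $C$ is a line, with the product form and the operator $t\otimes1$.

\begin{theorem}[Normal form over $\Delta(U,V)$]\label{thm:delta}
Every Hermitian element of $\Delta(U,V)$ is unitarily similar to a direct sum of tridiagonalisable blocks of the following kinds, where $\lambda$ and $r$ are real:
\begin{enumerate}
\item[(a)] blocks with $V=0$ and no real eigenvalue;
\item[(b)] blocks $\lambda$ and $\lambda+r\pi G$, with $U=0$, on one or two points;
\item[(c)] blocks \eqref{eq:delta} with $Y=\lambda$ and $Z=0$, in which $(U,X-\lambda)$ is a chain and $V$ has length at most two, or $(U,X-\lambda)$ is an orthogonal sum of two chains of equal length and $V$ is a point.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: one eigenvalue.} The primitive idempotents of $\RR[H]$ form a complete family. By Lemma~\ref{lem:frames} we may assume that they lie in $\End_L(U)\times\End_L(V)$. Their corners are again of the form $\Delta(U',V')$. So we may assume that the minimal polynomial of $H$ is a power of an irreducible real polynomial.

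Write $H$ as in \eqref{eq:delta}. The block $Y$ is self-adjoint on a Euclidean module, so it is diagonalisable with real eigenvalues. If the irreducible polynomial is quadratic, then $V=0$, and Lemma~\ref{lem:nonreal} gives (a). Otherwise we subtract the eigenvalue, after which $X$ is nilpotent and $Y=0$.

\emph{Step 2: shears.} Since $Y=0$, we have $\Omega(x,Hy)\equiv\pi\Psi(x,y)$ modulo $\pi^2$ for $x,y\in U\oplus V$, where $\Psi$ is an $\epsilon$-Hermitian form that determines $H$. Regarding $Z$ as a form on $V$,
\[ \Psi(u+v,u'+v')=\varphi(u,Xu')+\varphi(u,Wv')+\varphi(Wv,u')+Z(v,v'). \]
If $f$ and $f'$ are the projections onto two of the lines or points of a frame, then $fHf'=0$ exactly when these are orthogonal for $\Psi$.

For a unitary $g$, the form of $g^*Hg$ is $\Psi(g_0\,\cdot,g_0\,\cdot)$, where $g_0$ is $g$ modulo $\pi$. For $\kappa\in\Hom_L(V,U)$, the adjoint $\kappa^*$ is divisible by $\pi$. So the unitary $g=\exp(\kappa-\kappa^*)$ has $g_0=1+\kappa$. It preserves $X$, and it replaces $W$ and $Z$ by
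\begin{equation}\label{eq:shear}
W+X\kappa,\qquad Z+\varphi(\kappa\,\cdot,X\kappa\,\cdot)+\varphi(\kappa\,\cdot,W\cdot)+\varphi(W\cdot,\kappa\,\cdot).
\end{equation}

\emph{Step 3: removing $Z$.} Let $V_0=W^{-1}(XU)$, and let $V'$ be its orthogonal complement. By \eqref{eq:shear} we may assume that $WV_0=0$. The map $V'\to U/XU$ induced by $W$ is injective, and $\varphi$ puts $U/XU$ in perfect duality with $\ker X$. Hence every sesquilinear form $\gamma$ on $V\times V'$ is $\varphi(\kappa\,\cdot,W\cdot)$ for some $\kappa:V\to\ker X$.

Take $\gamma=-Z$ on $V_0\times V'$ and $\gamma=-\frac12Z$ on $V'\times V'$. This shear preserves $W$ and makes $Z$ vanish outside $V_0\times V_0$. So $V_0$ splits off, and by Lemma~\ref{lem:classical} it gives blocks (b).

We may now assume that $W$ induces an injection $V\to U/XU$. The argument just given shows that \emph{we may change $W$ by any map into $XU$, and then take $Z=0$.}

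\emph{Step 4: splitting off a block.} We use induction on the length of $U$; if $U=0$, then $V=0$. Let $j\geq1$ be minimal with $X^j=0$, and put $\varphi_j(u,u')=\varphi(u,X^{j-1}u')$. This is a non-zero $\epsilon$-Hermitian form with kernel $\ker X^{j-1}$. We choose an orthogonal decomposition $V=V_1\oplus V_2$, and a non-zero submodule $C\subseteq U$ on which $\varphi_j$ is non-degenerate, such that
\begin{equation}\label{eq:split}
WV_1\subseteq C,\qquad\varphi_j(C,WV_2)=0 .
\end{equation}
Put $\psi=\varphi_j(W\cdot,W\cdot)$. There are three cases.
\begin{enumerate}
\item[(i)] If $\psi\neq0$, let $V_1$ be one of the lines of Lemma~\ref{lem:classical}, and put $C=WV_1$.
\item[(ii)] If $\psi=0$ but $X^{j-1}W\neq0$, let $V_1$ be a point orthogonal to $\ker(X^{j-1}W)$. That kernel lies in $V_2$, so $WV_1$ is not contained in $WV_2+\ker X^{j-1}$. Hence some simple submodule $C_0\subseteq U$ has $\varphi_j(C_0,WV_2)=0$ and $\varphi_j(C_0,WV_1)\neq0$. Put $C=WV_1\oplus C_0$. It is non-degenerate, because $WV_1$ is isotropic.
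\item[(iii)] If $X^{j-1}W=0$, let $V_1=0$, and let $C$ be any line for $\varphi_j$.
\end{enumerate}
In each case $C$ is a line for $\varphi_j$, except that in (ii) it may be an orthogonal sum of two lines.

On the submodules $C,XC,\dots,X^{j-1}C$, the form $\varphi$ is block anti-triangular, with $\varphi_j|_C$ on the anti-diagonal. So their sum $U_1$ is direct and non-degenerate. Both $U_1$ and $U_2=U_1^\perp$ are $X$-invariant. The set of $u$ with $\varphi_j(C,u)=0$ is $XU_1\oplus U_2$. By \eqref{eq:split} and Step~3, we may therefore assume that $WV_2\subseteq U_2$ and $Z=0$. Then $H$ is the direct sum of blocks on $(U_1,V_1)$ and $(U_2,V_2)$, and the induction applies to the second.

\emph{Step 5: the tridiagonal form.} We first arrange that $\varphi(C,X^kC)=0$ for $k=j-2,\dots,0$ in turn. At stage $k$, write $\varphi(c,X^kc')=\varphi_j(c,Rc')$, where $R\in\End_L(C)$ is self-adjoint for $\varphi_j$. Replace each $c\in C$ by $c-\frac12X^{j-1-k}Rc$. Since $X^j=0$, this annihilates the form for $k$ and preserves the forms for larger exponents. It does not change $C$ modulo $XU_1$.

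Now $U_1=\Lambda_j\otimes C$, and $W$ induces a map $w:V_1\to U_1/XU_1=C$. Take the basis $b_1,\dots,b_j$ of $\Lambda_j$ from Lemma~\ref{lem:lanczos}, scaled so that the units $b_1$ and $b_j$ have constant term $1$.

Suppose that $C$ is a line. Then $V_1$ is an orthogonal sum of at most two points $v_1,v_2$. By Step~3 we may take $Z=0$, with $W=b_1\otimes w$ on $v_1$ and $W=b_j\otimes w$ on $v_2$. The block is tridiagonal in the order
\[ v_1,\quad b_1\otimes C,\ \dots,\ b_j\otimes C,\quad v_2, \]
where absent points are omitted. Suppose instead that $C$ is the orthogonal sum of two lines $C'$ and $C''$. Then $V_1$ is a point. We take $Z=0$ and $W=b_1\otimes w$, and use the order
\[ b_j\otimes C',\ \dots,\ b_1\otimes C',\quad V_1,\quad b_1\otimes C'',\ \dots,\ b_j\otimes C''. \qedhere \]
\end{proof}

\section{Quadratic Growth of the Number of Parameters}\label{sec:growth}

\subsection{A Count of Degrees of Freedom}

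Write $A=S\oplus N$, and let $1_c$ be the unit of the $*$-simple factor $c$ of $S$. For each $c$, let $T_c$ be a real vector space, possibly zero, with a non-degenerate symmetric form that is positive definite if $c$ is definite. As in~\cite[Definition~5.15]{G26}, we form the $*$-algebra
\[ A[T]=\bigoplus_{c,d}\Hom(T_d,T_c)\otimes1_cA1_d , \]
whose involution is the adjoint on the first factor and the involution of $A$ on the second.

\begin{lemma}\label{lem:corner}
$A[T]$ is $*$-isomorphic to a corner of $M_k(A)$ for some $k$.
\end{lemma}
\begin{proof}
If $c$ is indefinite, then $-1_c$ is a sum of elements $y^*y$ of that factor. This is clear when $-1=u^*u$ in $K$. Otherwise the factor is $M_m(D)$, and both signs occur in $\eta$. For each index $b$ choose $a$ with $\eta_a=-\eta_b$; then the matrix unit $y=E_{ab}$ has $y^*y=-E_{bb}$.

Choose orthogonal bases of the $T_c$, and let the $i$-th vector lie in $T_{c(i)}$ and have square $\zeta_i=\pm1$. Put $\zeta=\diag(\zeta_i1_{c(i)})$. Then $A[T]$ consists of the matrices $x$ with $x_{ij}\in1_{c(i)}A1_{c(j)}$, with the involution $\zeta x^*\zeta$. For each $i$ there is a column $y_i$ over the factor $c(i)$ with $y_i^*y_i=\zeta_i1_{c(i)}$. The block-diagonal matrix $Y$ of these columns has $Y^*Y=\zeta$. So $x\mapsto Yx\zeta Y^*$ is a $*$-isomorphism onto the corner at $Y\zeta Y^*$.
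\end{proof}

\begin{lemma}\label{lem:count}
Let $E=S_E\oplus N_E$ be a quotient of $A[T]$ by a $*$-ideal, with $N_E^2=0$. Let $X\in S_E$ be Hermitian, with centraliser $\mathcal C$ in $S_E$. Let $\mathcal M=N''/N'$, where $[X,N_E]\subseteq N'\subseteq N''\subseteq N_E$ are $*$-stable $\mathcal C$-bimodules. Let $\mathcal J$ be a $*$-ideal of $\mathcal C$ that annihilates $\mathcal M$ on both sides. If
\[ \dim\mathcal M>\dim(\mathcal C/\mathcal J), \]
then there is $c>0$ with $p_A(n)\geq cn^2$ for all large $n$.
\end{lemma}
\begin{proof}
We work in $M_n(E)$ and write $X$ for $\diag(X,\dots,X)$. Choose a linear subspace $F\subseteq\Herm(M_n(N''))$ that maps isomorphically onto $\Herm(M_n(\mathcal M))$. Then $\dim F\geq\frac12n(n-1)\dim\mathcal M$.

A unitary of $M_n(E)$ is $u=u_0(1+r)$, with $u_0$ a unitary over $S_E$ and $r$ a skew matrix over $N_E$. For $m\in F$,
\[ u(X+m)u^*=u_0Xu_0^*+u_0(m+[r,X])u_0^* . \]
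If this equals $X+m'$ with $m'\in F$, then $u_0\in M_n(\mathcal C)$. The images of $m$ and $m'$ in $M_n(\mathcal M)$ then lie in one orbit of the unitary group of $M_n(\mathcal C/\mathcal J)$. That group has dimension at most $\frac12n(n+1)\dim(\mathcal C/\mathcal J)$. By Lemma~\ref{lem:parameters}(1), $p(M_n(E))\geq\frac12n^2-O(n)$.

Finally, by Lemma~\ref{lem:corner}, $M_n(E)$ is a quotient of a corner of $M_{n'}(A)$ for every $n'\geq kn$. Lemma~\ref{lem:parameters}(2) gives the result.
\end{proof}

\subsection{A Radical in the Indefinite Corner}

Let $e\in S$ be the sum of the units of the indefinite factors.

\begin{proposition}\label{prop:indefinite}
If $eNe\neq0$, then there is $c>0$ with $p_A(n)\geq cn^2$ for all large $n$.
\end{proposition}
\begin{proof}
Let $B=eAe/(eNe)^2=S_B\oplus N_B$, so that $N_B\neq0$. For an integer $s$, let $T=\Lambda_1\oplus\dots\oplus\Lambda_s$, with the self-adjoint operator $t$. Take $T_c=T$ for indefinite $c$, and $T_c=0$ otherwise. Then $E=\End(T)\otimes B$ is a quotient of $A[T]$. Put $X=t\otimes1$.

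The centraliser $\mathcal C_t$ of $t$ has as a basis the $\RR[t]$-linear maps $\Lambda_i\to\Lambda_j$ with $1\mapsto t^k$, for $\max(0,j-i)\leq k<j$. Its dimension is $\sum_{i,j}\min(i,j)\geq s^3/3$. Give $t^k\in\Lambda_j$ the weight $2k+1-j$. Such a map raises weights by $2k+i-j$. This number lies between $0$ and $2s-2$, and it is zero only for the identity maps. Hence the radical $\mathcal R$ of $\mathcal C_t$ satisfies $\mathcal R^{2s-1}=0$ and $\mathcal C_t/\mathcal R\cong\RR^s$.

The $\mathcal C_t$-bimodule $Q=\End(T)/[t,\End(T)]$ has the same dimension as $\mathcal C_t$. It is filtered by the $*$-stable bimodules $Q_d=\sum_{a+b=d}\mathcal R^aQ\mathcal R^b$, with $Q_0=Q$ and $Q_{4s}=0$. So some layer $Q_d/Q_{d+1}$ has dimension at least $s^2/12$, and $\mathcal R$ annihilates it on both sides.

Now $\mathcal C=\mathcal C_t\otimes S_B$ and $N_E/[X,N_E]=Q\otimes N_B$. Take $\mathcal M=(Q_d/Q_{d+1})\otimes N_B$ and $\mathcal J=\mathcal R\otimes S_B$. Then $\dim\mathcal M\geq s^2/12$ and $\dim(\mathcal C/\mathcal J)=s\dim S_B$. Lemma~\ref{lem:count} applies once $s>12\dim S_B$.
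\end{proof}

\subsection{Algebras That Are Not Serial}

Let $x$ and $y$ run through the simple factors $S_x\cong M_{m_x}(D_x)$ of the algebra $S$, with units $1_x$. The involution permutes them, $x\mapsto x^*$. We call $x$ definite or indefinite according to the $*$-simple factor that contains it.

The bimodule $1_x(N/N^2)1_y$ consists of the $m_x\times m_y$ matrices over a $D_x$--$D_y$-bimodule $M_{xy}$. We say that there is an \emph{arrow} $y\to x$ if $M_{xy}\neq0$; there is then also an arrow $x^*\to y^*$. By definition, $A$ is serial exactly when both of the following hold:
\begin{enumerate}
\item[(S1)] each factor is the source of at most one arrow and the target of at most one arrow;
\item[(S2)] each non-zero $M_{xy}$ is one-dimensional over both $D_x$ and $D_y$.
\end{enumerate}

\begin{proposition}\label{prop:nonserial}
If $eNe=0$ and $A$ is not serial, then there is $c>0$ with $p_A(n)\geq cn^2$ for all large $n$.
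\end{proposition}
\begin{proof}
By Lemma~\ref{lem:parameters}(2) we may assume that $N^2=0$.

\emph{Step 1: a dimension vector.} Put $\delta_x=\dim S_x$ and $\nu_{xy}=\dim1_xN1_y$. Let $w_x$ be $1$ if $x$ is both a source and a target, $\frac12$ if it is exactly one of these, and $0$ otherwise. Then $\sum_xw_x$ is at most the number of arrows, with equality exactly when (S1) holds. For an arrow $y\to x$,
\[ \nu_{xy}=m_xm_y\dim M_{xy}\geq m_xm_y\max(\dim D_x,\dim D_y)\geq\sqrt{\delta_x\delta_y}, \]
with equality throughout exactly when $M_{xy}$ satisfies (S2). Since $A$ is not serial, the numbers $z_x=\delta_x^{-1/2}$ satisfy
\begin{equation}\label{eq:tits}
\sum_xw_x\delta_xz_x^2<\sum_{x,y}\nu_{xy}z_xz_y .
\end{equation}
By continuity and homogeneity, \eqref{eq:tits} also holds for some positive integers $z_x$ with $z_{x^*}=z_x$. We fix these.

\emph{Step 2: the bimodule.} For definite $x$, let $T_x$ be Euclidean of dimension $sz_x$, with $t_x=0$. For indefinite $x$, let $T_x=(\Lambda_1\oplus\dots\oplus\Lambda_s)^{z_x}$, with $t_x=t$. In both cases $\ker t_x$ and $\coker t_x$ have dimension $sz_x$. Put $E=A[T]$ and $X=\sum_xt_x\otimes1_x$. Then $\mathcal C=\prod_x\mathcal C_x\otimes S_x$, where $\mathcal C_x$ is the centraliser of $t_x$.

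Since $eNe=0$, every arrow $y\to x$ has $t_x=0$ or $t_y=0$. Therefore
\[ \mathcal M:=N_E/[X,N_E]=\bigoplus_{x,y}\Hom(\ker t_y,\coker t_x)\otimes1_xN1_y , \]
and $\dim\mathcal M=s^2\sum_{x,y}\nu_{xy}z_xz_y$.

\emph{Step 3: the algebra that acts.} Let $\mathcal J$ consist of the elements of $\mathcal C$ that annihilate $\mathcal M$ on both sides. A definite $x$ is a source exactly when it is a target, so it contributes at most $w_x\delta_xs^2z_x^2$ to $\dim(\mathcal C/\mathcal J)$.

For indefinite $x$, the algebra $\mathcal C_x$ acts only through $\coker t_x$, if $x$ is a target, and through $\ker t_x$, if $x$ is a source. On the cokernel it preserves the images of the spaces $\ker t_x^j$, and on the kernel it preserves the intersections with the spaces $t_x^jT_x$. Each of these flags has $s$ steps of dimension $z_x$. So each of the two actions has an image of dimension at most $\frac12s(s+1)z_x^2$. Altogether,
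\[ \dim(\mathcal C/\mathcal J)\leq s(s+1)\sum_xw_x\delta_xz_x^2 . \]
By \eqref{eq:tits} this is less than $\dim\mathcal M$ for large $s$, and Lemma~\ref{lem:count} applies.
\end{proof}

\section{Proof of the Dichotomy}\label{sec:proof}

\begin{proposition}\label{prop:structure}
If $A$ is serial and $eNe=0$, then $A$ is a product of quotients of algebras $\Gamma(V)$ and $\Delta(U,V)$.
\end{proposition}
\begin{proof}
Choose an $S$-bimodule projection of $N$ with kernel $N^2$, and average it with its conjugate by the involution. The image of the average is a $*$-stable bimodule $M$ with $N=M\oplus N^2$, and $S$ and $M$ generate $A$. Passing to a direct factor of $A$, we may assume that the simple factors of $S$ are connected by the arrows and the involution.

If there is no arrow, then $A$ is $*$-simple, so $A=\Delta(U,0)$. Otherwise, since every arrow has a definite end, there is an arrow $w\to y$ with $w$ definite, and hence an arrow $y^*\to w$. By (S2), we may identify the division algebras at the two ends of an arrow with one algebra $D$. Such identifications respect conjugation.

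\emph{Case 1: $y=w$.} By (S1), $w$ is the only factor. Let $f$ be a position of $S$, and put $B=fAf$ and $L=fSf=D$. Matrix units with $E_{ab}^*=E_{ba}$ identify $A$ with a matrix algebra over $B$, with the conjugate transpose. By (S2), $fMf=\pi L$, where $\pi l=\sigma(l)\pi$ for an automorphism $\sigma$, and $\pi^*=\pi\gamma$ for some $\gamma\in L$.

If $D$ is $\RR$ or $\HH$, the Skolem--Noether theorem lets us choose $\pi$ so that $\sigma=1$. Then $\pi^*$ also centralises $L$, so $\gamma$ is real and $\gamma=\pm1$. If $D=\CC$ and $\sigma=1$, then $|\gamma|=1$, and multiplying $\pi$ by a square root of $\gamma$ makes $\gamma=1$. If $\sigma$ is complex conjugation, then $\pi=\bar\gamma\pi\gamma=\pi\gamma^2$, so $\gamma=\pm1$. Thus $(L,\sigma,\gamma)$ is one of the classes 1--7. Since $\pi$ is nilpotent and generates $B$ over $L$, the algebra $B$ is a quotient of $\Gamma$, and $A$ is a quotient of some $\Gamma(V)$.

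\emph{Case 2: $y\neq w$ is definite.} The only arrows are $w\to y\to w$. Let $f$ be the sum of one position from each of the two factors, so that $L=fSf=D\times D$. Choose a generator $a$ of $1_yfMf1_w$, and identify the two copies of $D$ by means of it. Then $\pi=a+a^*$ satisfies $\pi^*=\pi$ and $\pi(l,l')=(l',l)\pi$, and $fMf=\pi L$. As in Case~1, $A$ is a quotient of some $\Gamma(V)$, now in one of the classes 8--10.

\emph{Case 3: $y$ is indefinite.} Write $S_w=\End_D(V_1)$, with $V_1$ an inner product space, and $S_y=\End_D(U_1)$, so that $1_yM1_w=\Hom_D(V_1,U_1)$.

If $y^*=y$, the only arrows are $w\to y\to w$. The involution of $S_y$ is the adjoint for a non-degenerate form on $U_1$ that belongs to one of the classes 1--7~\cite[Chapter~I]{KMRT}. We put $L=D$, $U=U_1$ and $V=V_1$.

If $y^*\neq y$, put $L=D\times D$ and $U=U_1\oplus U_2$. Here $U_2$ is the dual of $U_1$, made a right module by conjugation, and $U$ carries the hyperbolic form. Then $S_y\times S_{y^*}=\End_L(U)$ as $*$-algebras. By (S1), the only further arrows that can occur are $y\to w'\to y^*$, for one definite $w'\neq w$. If they occur, write $S_{w'}=\End_D(V_2)$ with $1_{y^*}M1_{w'}=\Hom_D(V_2,U_2)$. Otherwise put $V_2=0$. Let $V=V_1\oplus V_2$.

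In both situations,
\[ S=\End_L(U)\times\End_L(V),\qquad M=M'\oplus M'^*,\qquad M'=\Hom_L(V,U). \]
The tensor algebra of $M$ over $S$, with the involution that reverses tensors, maps onto $A$. The product $M'M'^*$ maps into $eNe=0$. So $A$ is a quotient of the $*$-algebra
\[ S\oplus M'\oplus M'^*\oplus\bigl(M'^*\otimes_{\End_L(U)}M'\bigr). \]
The algebra $\Delta(U,V)$ contains the same $S$ and $M$ and satisfies the same relation, so this algebra also maps to $\Delta(U,V)$. The first three summands map bijectively onto the blocks $(X,Y)$, $W$ and $\pi W'$ of \eqref{eq:delta}. So does the last onto the block $\pi Z$, by Morita equivalence, because $U$ is a non-zero free $L$-module. Hence $A$ is a quotient of $\Delta(U,V)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1)$\Rightarrow$(2). A frame of $A$ with $r$ positions gives a frame of $M_n(A)$ with $rn$ diagonal positions. For each ordering of it, the tridiagonal Hermitian matrices form a linear space of dimension at most $2rn\dim A$. By Lemma~\ref{lem:frames}(2), the union of these finitely many spaces meets every class.

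(2)$\Rightarrow$(3) is clear.

(3)$\Rightarrow$(4). The radical of the indefinite corner is $eNe$. So if (4) fails, Proposition~\ref{prop:indefinite} or Proposition~\ref{prop:nonserial} gives $p_A(n)\geq cn^2$ for all large $n$.

(4)$\Rightarrow$(5) is Proposition~\ref{prop:structure}.

(5)$\Rightarrow$(1). It suffices to treat one factor. By \eqref{eq:matrices}, $M_n(A)$ is then a quotient of some $\Gamma(V)$ or $\Delta(U,V)$. Lift a Hermitian element and apply Theorem~\ref{thm:gamma} or Theorem~\ref{thm:delta}. By Lemma~\ref{lem:frames}(3), the resulting frame maps to a frame once its zero members are deleted. For $\Gamma(V)$ we use here that a finite-dimensional quotient factors through a truncation modulo a power of $\pi^2$, where the projections onto points are positions.

Finally, the Hermitian matrices with fewer than $cn^2/\dim A$ non-zero entries form a semialgebraic set of dimension less than $cn^2$. It cannot meet every class when $p_A(n)\geq cn^2$.
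\end{proof}

\begin{corollary}\label{cor:special}
Let $A$ be a finite-dimensional real $*$-algebra.
\begin{enumerate}
\item If all factors of $A/\rad A$ are definite, then all Hermitian matrices over $A$ are tridiagonalisable exactly when $A$ is serial.
\item If $A$ is local, then all Hermitian matrices over $A$ are unitarily similar to tridiagonal matrices, in the usual sense, exactly when $A$ is a division algebra or is $\Gamma/\pi^m\Gamma$ for some $m\geq2$ and one of the classes 1--7.
\end{enumerate}
\end{corollary}
\begin{proof}
In (1) the indefinite corner is zero. In (2) the diagonal matrix units form a frame of $M_n(A)$, and its orderings are unitarily conjugate. If $A/N$ is indefinite, condition (4) says that $N=0$. If it is definite, $N\neq0$ and (4) holds, then we are in Case~1 of Proposition~\ref{prop:structure}. Conversely, the algebras listed satisfy (5).
\end{proof}

\begin{remark}
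A decomposition of $H$ into blocks that cannot be split further is a frame of the centraliser of $H$. By Lemma~\ref{lem:frames}(2), the blocks are therefore unique up to order and unitary similarity. This is the statement of~\cite[Conjecture~1]{G23}, and it is an instance of the Hermitian Krull--Schmidt theorem~\cite{QSS}. By Lemma~\ref{lem:frames}(1), condition (5) passes to corners. So, for the algebras that satisfy it, the indecomposable blocks can themselves be taken tridiagonal.
\end{remark}

\section{Conclusion and Open Problems}

The Hermitian eigendecomposition of~\cite{G26} is a tridiagonal, block-diagonal form, for all Hermitian matrices of all sizes, exactly over the serial $*$-algebras with a semisimple indefinite corner. The nine quivers of its catalogue with compact groups keep this property under all admissible relations. They are joined by the quaternionic skew-Hermitian loop and by the families $\Delta(U,V)$. The other two quivers of the catalogue, for congruence and similarity, lose the property once matrices with a part of degree zero are allowed.

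Three questions remain.
\begin{itemize}
\item \emph{The form of wildness.} Our lower bound is a count of parameters, the criterion used in~\cite[Section~6.5]{G26}. We have not constructed an embedding of the problem of pairs of matrices, nor determined the best constant $c$.
\item \emph{Coincidences between blocks.} We have not listed which blocks of Theorems~\ref{thm:gamma} and~\ref{thm:delta} become similar, or split further, in each quotient algebra.
\item \emph{Algorithms.} The reductions use eigenvalues and exact decisions about ranks. We do not claim that the generic Householder algorithm of~\cite{G26} finds these forms without breakdown.
\end{itemize}

\end{document}
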